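\documentclass[review]{elsarticle}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cA}{{\mathcal A}}

\journal{}

\begin{document}

\begin{frontmatter}

\title{An optimally conditioned semi-analytical solution of the
non-symmetric semidefinite Procrustes problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given real or complex $n\times m$ matrices $X$ and $B$, the non-symmetric positive semidefinite Procrustes (NSPSDP) problem is to minimize $\|AX-B\|_F^2$ subject to $A+A^*\succeq0$. The semi-analytical approach of Baghel, Gillis and Sharma, as revised by Gillis and Sicilia, reduces it to a subproblem of size $r=\rank(X)$ whose Hessian has condition number $\kappa^2$, where $\kappa=\sigma_1(X)/\sigma_r(X)$. We give an exact reduction with condition number $(\kappa+\kappa^{-1})/2$, and prove that no linear change of variables does better. A fast gradient method then converges linearly, with $\sqrt\kappa$ in place of $\kappa$ in the rate. It also satisfies a bound that is independent of $X$ and of the dimensions: after $k$ iterations of cost $\mathcal O(r^3)$, the objective is within $11k^{-4/3}\|B\|_F^2$ of its minimum. From the solution of the subproblem, we obtain in closed form a minimizer of least spectral norm and a minimizer of least rank. The minimizer of least Frobenius norm is computed at a linear rate that depends only on $r$.
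\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\F\in\{\R,\C\}$ and $X,B\in\F^{n,m}$. A Procrustes problem asks for a matrix $A$ in a prescribed subset of $\F^{n,n}$ that makes the residual $AX-B$ as small as possible. For some subsets, such as the symmetric matrices~\cite{Hig88}, a singular value decomposition (SVD) gives the answer. For semidefinite constraints no general formula is known, and one looks for a semi-analytical solution: explicit formulas in terms of a subproblem that is solved iteratively. Such a solution is only as useful as its subproblem is easy.

This paper is about the cone $\cN_n:=\{A\in\F^{n,n}: A+A^*\succeq0\}$, which models the compliance matrices of passive deformable objects~\cite{KrisLVP04}.

\textbf{NSPSDP problem}: For $X,B\in\F^{n,m}$ with $X\neq0$, solve
\begin{equation}\label{P}
\min_{A\in\cN_n}\|AX-B\|_F^2. \tag{$\mathcal P$}
\end{equation}

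Krislock et al.~\cite{KrisLVP04} introduced~\eqref{P} and treated it by interior-point methods. Baghel, Gillis and Sharma~\cite[Theorem~2]{BagGS22}, extending the work of Gillis and Sharma~\cite{GilS18} on the symmetric case, reduced it to
\begin{equation}\label{eq:old}
\min_{A_{11}\in\cN_r}\|A_{11}\Sigma_1-C\|_F^2,
\end{equation}
where $\Sigma_1$ is the diagonal matrix of the nonzero singular values $\sigma_1\ge\dots\ge\sigma_r$ of $X$, and $C$ is an $r\times r$ compression of $B$. Their theorem also asserts that~\eqref{P} may have no minimizer. Gillis and Sicilia~\cite{GilS25} corrected this point. They proved that a minimizer always exists, described all minimizers, and expressed the one of least Frobenius norm through a convex quartic problem, which they solve by gradient descent.

Both papers rest on~\eqref{eq:old}. Its Hessian has condition number $\kappa^2$, where $\kappa=\sigma_1/\sigma_r$, so the fast gradient method (FGM) comes with the convergence factor $(1-1/\kappa)^k$ after $k$ iterations. To our knowledge, this is the best guarantee available for~\eqref{P} with $\mathcal O(r^3)$ operations per iteration. It says little until $k$ is of order $\kappa$. Indeed, the only tests of~\cite{BagGS22} in which the semi-analytical method is less accurate than an interior-point solver are ill-conditioned ones.

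\subsection{Contributions and outline of the paper}

Section~\ref{sec:prelim} contains our two main tools: explicit completions in $\cN_n$, and a comparison of weighted norms on the positive semidefinite (PSD) cone.

In Section~\ref{sec:main}, we replace~\eqref{eq:old} by a Hermitian subproblem with condition number $(\kappa+\kappa^{-1})/2$ (Theorem~\ref{thm:main}), and show that this value is optimal for every $X$ (Theorem~\ref{thm:opt}). Theorem~\ref{thm:main} also gives formulas for minimizers of least spectral norm and of least rank. Such formulas are known in the symmetric case~\cite{GilS18}, whereas~\cite[Theorem~3.4]{GilS25} concerns the Frobenius norm and the rank of the symmetric part. Real and complex data are treated together, for $X$ of any rank.

In Section~\ref{sec:algo}, we prove that $k$ iterations of the FGM on the new subproblem give a feasible matrix whose objective value exceeds the minimum by at most
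\[
\|B\|_F^2\,\min\left\{\frac{11}{(k+1)^{4/3}},\ \frac{4\rho}{(k+1)^2},\ \frac{\rho}{(1+\kappa^{-1/2})^{k-1}}\right\},
\qquad \rho:=\min\{r,\,2+2\ln\kappa\}
\]
(Theorem~\ref{thm:rate}). The third term reflects the better conditioning. The first two come from the semidefinite constraint itself, which controls the directions in which the objective is nearly flat. The closest result of this kind that we know is due to Diakonikolas et al.~\cite{DiaLPS22}, for nonnegative least squares with nonnegative data. Here nothing is assumed about the data.

In Section~\ref{sec:frob}, we solve the quartic problem of~\cite{GilS25} at a linear rate that depends only on $r$ (Theorem~\ref{thm:frob}).

\paragraph{Notation}
We write $\|\cdot\|$ for the spectral norm, $A^\dagger$ for the Moore--Penrose pseudoinverse, $\circ$ for the entrywise product, and $\langle A,B\rangle=\operatorname{Re}\trace(A^*B)$. We set $A_H=(A+A^*)/2$ and $A_S=(A-A^*)/2$. The projection $P_\succeq$ onto the PSD cone replaces the negative eigenvalues of a Hermitian matrix by zero. Throughout, $X=U_1\Sigma_1V_1^*$ is a compact SVD, $U=[U_1~U_2]$ and $V=[V_1~V_2]$ are unitary, and
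\[
C:=U_1^*BV_1,\qquad Z:=U_2^*BV_1\Sigma_1^{-1},\qquad t_{jl}:=\ln(\sigma_j/\sigma_l).
\]
For $0<\theta\le1$ and Hermitian $H=[h_{jl}]\in\F^{r,r}$, let
\[
W_\theta:=[\sech(\theta t_{jl})]_{j,l=1}^r,\qquad
\|H\|_{W_\theta}^2:=\sum_{j,l}\sech(\theta t_{jl})\,|h_{jl}|^2 .
\]
The matrix $W:=W_1$ has entries $2\sigma_j\sigma_l/(\sigma_j^2+\sigma_l^2)$. The largest is $1$ and the smallest is $\mu:=2/(\kappa+\kappa^{-1})\ge1/\kappa$.

\section{Preliminary results}\label{sec:prelim}

We begin with a standard property of the cone $\cN_r$.

\begin{lemma}\label{lem:ep}
If $T\in\cN_r$, then $\nul(T)=\nul(T^*)$, $TT^\dagger=T^\dagger T$ and $(T^\dagger)^*\in\cN_r$.
\end{lemma}

\begin{proof}
If $Tx=0$, then $x^*T_Hx=0$. Hence $T_Hx=0$ and $T^*x=0$. The same argument applies to $T^*$, which gives the first two claims. Finally, $(T^\dagger)^*=(T^\dagger)^*T^\dagger T=(T^\dagger)^*TT^\dagger$ has Hermitian part $(T^\dagger)^*T_HT^\dagger\succeq0$.
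\end{proof}

The next lemma extends a map given on a subspace to an element of $\cN_n$. Over $\C$, the existence of an extension with the same spectral norm can be deduced from the constrained dilation theorem of Choi and Li~\cite{ChoL01}. We give a direct proof with a formula, which also covers $\R$ and controls the Frobenius norm. General descriptions of the solutions in $\cN_n$ of a linear matrix equation can be found in~\cite{WanY98}.

\begin{lemma}\label{lem:ext}
Let $E,Y\in\F^{n,r}$ satisfy $E^*E=I_r$ and $T:=E^*Y\in\cN_r$. With $\gamma:=\|Y\|$ and $P:=I_r-T^\dagger T$, define
\begin{align}
A_{\rm sp}&:=\frac12\sum_{\omega=\pm i\gamma}(Y-\omega E)\big((T-\omega I_r)^\dagger\big)^*(Y-\omega E)^*,\label{eq:Asp}\\
A_{\rm rk}&:=Y(T^\dagger)^*Y^*+YPE^*-EPY^*.\label{eq:Ark}
\end{align}
Both matrices belong to $\mathcal E:=\{A\in\cN_n: AE=Y\}$, and the following hold.
\begin{enumerate}
\item[(a)] $\|A_{\rm sp}\|=\|Y\|=\min_{A\in\mathcal E}\|A\|$.
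\item[(b)] $\|A_{\rm sp}\|_F\le\sqrt2\,\|Y\|_F\le\sqrt2\,\min_{A\in\mathcal E}\|A\|_F$.
\item[(c)] $\rank(A_{\rm rk})=2\rank(Y)-\rank(T)=\min_{A\in\mathcal E}\rank(A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every $A\in\mathcal E$ satisfies $\|A\|\ge\|Y\|$ and $\|A\|_F\ge\|Y\|_F$.

(a) We first work over $\C$. Fix $\omega=\pm i\gamma$ and set
\[
N:=Y-\omega E,\qquad T_\omega:=E^*N=T-\omega I_r,\qquad A_\omega:=\omega I_n+N(T_\omega^\dagger)^*N^*.
\]
Since $\omega$ is imaginary, $T_\omega\in\cN_r$, and so $A_\omega\in\cN_n$ by Lemma~\ref{lem:ep}. If $T_\omega u=0$, then $\|E^*Yu\|=\gamma\|u\|\ge\|Yu\|$. This forces $Yu=EE^*Yu=\omega Eu$, that is, $Nu=0$. Therefore
\begin{equation}\label{eq:N}
N=NT_\omega^\dagger T_\omega=NT_\omega T_\omega^\dagger,
\end{equation}
and $A_\omega E=\omega E+N(T_\omega T_\omega^\dagger)^*=Y$.

Given $x\in\C^n$, let $u:=(T_\omega^\dagger)^*N^*x$ and $v:=x-Eu$. Then $A_\omega x=\omega x+Nu=Yu+\omega v$. By~\eqref{eq:N}, $N^*v=N^*x-(NT_\omega^\dagger T_\omega)^*x=0$, which means $v^*Y=\omega v^*E$. Thus $(\omega v)^*Yu=\gamma^2v^*Eu$, and the cross terms cancel in
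\[
\gamma^2\|x\|^2-\|A_\omega x\|^2=\gamma^2\|Eu+v\|^2-\|Yu+\omega v\|^2=\gamma^2\|u\|^2-\|Yu\|^2\ge0 .
\]
Hence $\|A_\omega\|\le\gamma$. Now $A_{\rm sp}$ is the average of $A_{i\gamma}$ and $A_{-i\gamma}$, and these two matrices are complex conjugates when the data are real. So $A_{\rm sp}\in\mathcal E$ and $\|A_{\rm sp}\|\le\gamma$.

(b) The case $Y=0$ is trivial, and by homogeneity we may take $\gamma=1$. Let $D:=(I_r-T^*T)^{1/2}$ and $Y_\perp:=Y-ET$. Since $Y_\perp^*Y_\perp=Y^*Y-T^*T\preceq D^2$, the matrix $K:=Y_\perp D^\dagger$ satisfies $\|K\|\le1$, $KD=Y_\perp$ and $E^*K=0$. In particular, $J:=[E~K]$ has $\|J\|\le1$.

Let $A_0$ be the matrix~\eqref{eq:Asp} built from
$E_0=\left[\begin{smallmatrix}I_r\\0\end{smallmatrix}\right]$ and
$Y_0=\left[\begin{smallmatrix}T\\D\end{smallmatrix}\right]$.
By (a), $\|A_0\|=\|Y_0\|=1$. From $E=JE_0$ and $Y=JY_0$, we get $A_{\rm sp}=JA_0J^*$. Hence
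$A_{\rm sp}(I_n-EE^*)=JA_0\left[\begin{smallmatrix}0\\K^*\end{smallmatrix}\right]$,
and $\|A_{\rm sp}\|_F^2\le\|Y\|_F^2+\|K\|_F^2$. Finally, $D^2+T^*T=I_r$ gives
\[
\|K\|_F^2=\|KD\|_F^2+\|KT^*\|_F^2\le\|Y_\perp\|_F^2+\|T\|_F^2=\|Y\|_F^2 .
\]

(c) The first term of~\eqref{eq:Ark} is in $\cN_n$ by Lemma~\ref{lem:ep}, and the rest is skew-Hermitian. Moreover, $A_{\rm rk}E=YTT^\dagger+YP-E(TP)^*=Y$. Since $\nul(Y)\subseteq\nul(T)$, we have $\rank(YP)=\rank(Y)-\rank(T)$. Thus
\[
\rank(A_{\rm rk})\le\rank(T)+2\rank(YP)=2\rank(Y)-\rank(T).
\]
Conversely, let $A\in\mathcal E$. By Lemma~\ref{lem:ep}, $A^*E$ and $AE=Y$ have the same null space, hence the same rank. The Frobenius rank inequality gives
\[
\rank(A)\ge\rank(E^*A)+\rank(AE)-\rank(E^*AE)=2\rank(Y)-\rank(T).\qedhere
\]
\end{proof}

For a Hermitian matrix $H$, the ratio $\|H\|_F^2/\|H\|_W^2$ can be of order $\kappa$. Our last lemma shows that it is much smaller on the PSD cone. The comparison of Fourier transforms in its proof is the idea behind Wiener's theorem on functions with nonnegative Fourier coefficients; see~\cite{Sha75}.

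\begin{lemma}\label{lem:key}
Let $H\in\F^{r,r}$ be Hermitian PSD and let $0<\theta\le1$. Then the following hold.
\begin{enumerate}
\item[(a)] $\|H\|_{W_\theta}^2\le\theta^{-1}\|H\|_W^2$.
\item[(b)] $\|H\|_F^2\le\rho\,\|H\|_W^2$, where $\rho=\min\{r,2+2\ln\kappa\}$.
\item[(c)] $W_\theta\circ H\succeq0$, and
\[
\|W_\theta\circ H\|_F^2\le\theta^{-1}\|H\|_W^2,\qquad
\|H-W_\theta\circ H\|_W\le6\theta^2\|H\|_W .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The classical Fourier transform of the hyperbolic secant reads
\begin{equation}\label{eq:fourier}
\sech(\theta t)=\int_\R e^{i\xi t}g_\theta(\xi)\,d\xi,\qquad
g_\theta(\xi):=\frac1{2\theta}\sech\Big(\frac{\pi\xi}{2\theta}\Big).
\end{equation}
Since $\sech$ is even and decreases on $[0,\infty)$, we have $0<g_\theta\le\theta^{-1}g_1$. Let $D_\xi:=\diag(\sigma_1^{i\xi},\dots,\sigma_r^{i\xi})$. The function
\[
p(\xi):=\sum_{j,l}e^{i\xi t_{jl}}|h_{jl}|^2=\trace(D_\xi HD_\xi^*H)
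\]
is nonnegative, being the trace of a product of two PSD matrices. Hence
\[
\|H\|_{W_\theta}^2=\int_\R p\,g_\theta\le\theta^{-1}\int_\R p\,g_1=\theta^{-1}\|H\|_W^2 .
\]

(b) For $\theta=1/(1+\ln\kappa)$ we have $|\theta t_{jl}|\le1$, so all entries of $W_\theta$ are at least $\sech(1)>1/2$. By (a), $\|H\|_F^2\le2(1+\ln\kappa)\|H\|_W^2$. Also, $\|H\|_F^2\le(\trace H)^2\le r\sum_jh_{jj}^2\le r\|H\|_W^2$.

(c) By~\eqref{eq:fourier}, $W_\theta$ is an integral of PSD matrices of rank one. So $W_\theta\circ H\succeq0$ by the Schur product theorem. The entries of $W_\theta$ lie in $(0,1]$, whence $\|W_\theta\circ H\|_F\le\|H\|_{W_\theta}$, and (a) gives the first bound.

For the second bound, we use the inequalities
\[
0\le1-\sech x\le\frac{x^2}{2},\qquad
\sech t\le2e^{-4|t|/5}\sech\frac t5,\qquad
t^4e^{-4|t|/5}\le\Big(\frac5e\Big)^4<12 .
\]
Together they give $(1-\sech(\theta t))^2\sech t\le6\theta^4\sech(t/5)$ for all real $t$. By (a) with parameter $1/5$,
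\[
\|H-W_\theta\circ H\|_W^2\le6\theta^4\|H\|_{W_{1/5}}^2\le30\,\theta^4\|H\|_W^2 .\qedhere
\]
\end{proof}

\begin{remark}
The order of $\rho$ in (b) cannot be lowered. If $\sigma_j=e^{-j}$ and all entries of $H$ equal $1$, then $\rho=r=1+\ln\kappa$, $\|H\|_F^2=r^2$ and $\|H\|_W^2\le r\sum_{d\in\mathbb Z}\sech d<4r$.
\end{remark}

\section{NSPSDP problem: An optimally conditioned semi-analytical solution}\label{sec:main}

The reduction combines two operations. The skew-Hermitian part of $A_{11}$ in~\eqref{eq:old} is unconstrained, and we eliminate it exactly. As in Higham's solution of the symmetric problem~\cite{Hig88}, this couples only the entries $(j,l)$ and $(l,j)$. We then rescale the Hermitian part by a diagonal congruence, a standard way of preserving the PSD cone; see, e.g.,~\cite{Hig02}. The following theorem strengthens~\cite[Theorem~2]{BagGS22} and~\cite[Theorem~3.1]{GilS25}. The existence of a minimizer, which it contains, is due to~\cite{GilS25}.

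\begin{theorem}\label{thm:main}
Let $X,B\in\F^{n,m}$ with $r=\rank(X)\ge1$, and let $G:=(\Sigma_1^{1/2}C\Sigma_1^{-1/2})_H$. For Hermitian $H\in\F^{r,r}$, define
\[
Y(H):=BV_1\Sigma_1^{-1}+U_1\Sigma_1^{1/2}\big(W\circ(H-G)\big)\Sigma_1^{-3/2},
\qquad
\cA(H):=\{A\in\cN_n: AU_1=Y(H)\}.
\]
Then
\begin{equation}\label{eq:new}
\min_{A\in\cN_n}\|AX-B\|_F^2=\min_{H\succeq0}\|H-G\|_W^2+\|BV_2\|_F^2,
\end{equation}
the subproblem on the right has a unique solution $\hat H$, and the following hold.
\begin{enumerate}
\item[(i)] For every $H\succeq0$, we have $U_1^*Y(H)\in\cN_r$, the set $\cA(H)$ is nonempty, and its elements satisfy $\|AX-B\|_F^2=\|H-G\|_W^2+\|BV_2\|_F^2$. The set of solutions of~\eqref{P} is $\cA(\hat H)$.
\item[(ii)] The Hessian of the subproblem has condition number $(\kappa+\kappa^{-1})/2$. Moreover,
\begin{equation}\label{eq:apriori}
\|\hat H\|_W^2+\|\hat H-G\|_W^2\le\|B\|_F^2
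\qquad\text{and}\qquad
\|\hat H\|_F^2\le\rho\,\|B\|_F^2 .
\end{equation}
\item[(iii)] Let $E=U_1$ and $Y=Y(\hat H)$. The least spectral norm of a solution of~\eqref{P} is $\|Y\|$, and it is attained by~\eqref{eq:Asp}. The Frobenius norm of this solution is at most $\sqrt2$ times that of any other solution.
\item[(iv)] With the same $E$ and $Y$, the least rank of a solution of~\eqref{P} is $2\rank(Y)-\rank(U_1^*Y)$, and it is attained by~\eqref{eq:Ark}.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the real-linear map $\cL$ from $\F^{r,r}$ to the Hermitian matrices, and its adjoint, given by
\begin{equation}\label{eq:L}
\cL(R):=(\Sigma_1^{1/2}R\,\Sigma_1^{-1/2})_H,\qquad
\cL^*(K)=\Sigma_1^{1/2}K\Sigma_1^{-1/2}.
\end{equation}
The map $\cL\cL^*(K)=\frac12(\Sigma_1K\Sigma_1^{-1}+\Sigma_1^{-1}K\Sigma_1)$ multiplies the $(j,l)$ entry of $K$ by $\cosh t_{jl}$, so its inverse is $K\mapsto W\circ K$. Consequently, $\Pi(R):=\cL^*(W\circ\cL(R))$ is the orthogonal projection of $R$ onto the range of $\cL^*$, and $\|\Pi(R)\|_F^2=\langle W\circ\cL(R),\cL(R)\rangle$. Hence
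\begin{equation}\label{eq:pyth}
\|R\|_F^2=\|\cL(R)\|_W^2+\|R-\Pi(R)\|_F^2 .
\end{equation}

Let $A\in\F^{n,n}$ and $A_{11}:=U_1^*AU_1$. We associate with $A$ the Hermitian matrix
\[
H:=\cL(A_{11}\Sigma_1)=\Sigma_1^{1/2}(A_{11})_H\Sigma_1^{1/2},
\]
which is PSD if and only if $A_{11}\in\cN_r$. By unitary invariance,
\[
\|AX-B\|_F^2=\|A_{11}\Sigma_1-C\|_F^2+\|(U_2^*AU_1-Z)\Sigma_1\|_F^2+\|BV_2\|_F^2 .
\]
We apply~\eqref{eq:pyth} to $R=A_{11}\Sigma_1-C$, for which $\cL(R)=H-G$ and $R-\Pi(R)=(A_{11}-U_1^*Y(H))\Sigma_1$. Since $U_2^*Y(H)=Z$, we obtain
\begin{equation}\label{eq:split}
\|AX-B\|_F^2=\|H-G\|_W^2+\|(AU_1-Y(H))\Sigma_1\|_F^2+\|BV_2\|_F^2 .
\end{equation}

(i) If $A\in\cN_n$, then its associated matrix is PSD. Conversely, let $H\succeq0$ be given. Then
\[
\cL\big(U_1^*Y(H)\Sigma_1\big)=\cL(C)+\cL\cL^*\big(W\circ(H-G)\big)=H .
\]
So $U_1^*Y(H)\in\cN_r$, and $\cA(H)\neq\emptyset$ by Lemma~\ref{lem:ext}. The same identity shows that the matrix associated with any $A\in\cA(H)$ is $H$, so the middle term of~\eqref{eq:split} vanishes for such $A$. The subproblem has a unique solution $\hat H$, the projection of $G$ onto a closed convex cone in the Euclidean norm $\|\cdot\|_W$. Now~\eqref{eq:split} gives~\eqref{eq:new}, and shows that $A\in\cN_n$ is optimal exactly when $AU_1=Y(\hat H)$.

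(ii) The Hessian is $K\mapsto2W\circ K$, with extreme eigenvalues $2$ and $2\mu$. As $\hat H$ is a projection onto a convex cone, it is orthogonal to $G-\hat H$ in the weighted inner product. Thus the left-hand side of the first inequality in~\eqref{eq:apriori} equals $\|G\|_W^2$. By~\eqref{eq:pyth} with $R=C$, this is at most $\|C\|_F^2\le\|B\|_F^2$. The second inequality then follows from Lemma~\ref{lem:key}(b).

Parts (iii) and (iv) follow from (i) and Lemma~\ref{lem:ext}.
\end{proof}

It is natural to ask whether another preconditioner, possibly non-diagonal or with additional variables, could lower the condition number further. The answer is negative for every $X$.

\begin{theorem}\label{thm:opt}
Let $N\ge1$ and let $\Phi:\F^{N,N}\to\F^{r,r}$ be a real-linear map with $\Phi(\cN_N)=\cN_r$. Then the ratio of the largest to the smallest nonzero eigenvalue of the Hessian of
$M\mapsto\|\Phi(M)\Sigma_1-C\|_F^2$
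is at least $(\kappa+\kappa^{-1})/2$. Equality holds for some bijective $\Phi$ with $N=r$.
\end{theorem}

\begin{proof}
The bound is trivial for $r=1$, so let $r\ge2$. The map $\Psi(M):=\Phi(M)\Sigma_1$ is onto, because $\cN_r$ spans $\F^{r,r}$ over $\R$. The ratio in question is therefore $\lambda_{\max}/\lambda_{\min}$, where $\lambda_{\max}\ge\lambda_{\min}>0$ are the extreme eigenvalues of $\Psi\Psi^*$.

Let $\cL$ be as in~\eqref{eq:L} and let $K\succeq0$. For all $M\in\cN_N$, we have $\cL\Psi(M)\succeq0$, and hence $\langle\Psi^*\cL^*(K),M\rangle\ge0$. Since $\cN_N$ contains all skew-Hermitian and all PSD matrices, $\Psi^*\cL^*(K)$ is Hermitian PSD.

Take $K_1=e_1e_1^*+e_re_r^*$ and $K_2=e_1e_r^*+e_re_1^*$, where $e_j$ is the $j$th unit vector. Then $K_1\pm K_2\succeq0$, $\|\cL^*(K_1)\|_F^2=2$ and $\|\cL^*(K_2)\|_F^2=\kappa+\kappa^{-1}$. The inner product of two PSD matrices is nonnegative, so
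\begin{align*}
0&\le\big\langle\Psi^*\cL^*(K_1+K_2),\,\Psi^*\cL^*(K_1-K_2)\big\rangle\\
&=\|\Psi^*\cL^*(K_1)\|_F^2-\|\Psi^*\cL^*(K_2)\|_F^2
\le2\lambda_{\max}-(\kappa+\kappa^{-1})\lambda_{\min}.
\end{align*}
This is the claimed bound.

Since $\cL$ maps onto the Hermitian matrices, a dimension count provides a real-linear isometry $\mathcal J$ from the skew-Hermitian matrices onto $\nul(\cL)$. Set
\[
\Phi(M):=\big(\cL^*(W\circ M_H)+\mathcal J(M_S)\big)\Sigma_1^{-1}.
\]
Then $\|\Phi(M)\Sigma_1\|_F^2=\|M_H\|_W^2+\|M_S\|_F^2$, so $\Phi$ is bijective and its ratio is $1/\mu$. Also $\cL(\Phi(M)\Sigma_1)=M_H$, so $\Phi(\cN_r)=\cN_r$.
\end{proof}

\begin{remark}
The same congruence applies to the symmetric problem of~\cite{GilS18}, in which $A_{11}$ is Hermitian PSD. For $H=\Sigma_1^{1/2}A_{11}\Sigma_1^{1/2}$, one has $\|A_{11}\Sigma_1\|_F^2=\sum_{j,l}\cosh(t_{jl})|h_{jl}|^2$. The condition number of that subproblem therefore also drops from order $\kappa^2$ to $(\kappa+\kappa^{-1})/2$.
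\end{remark}

\section{Algorithm for the NSPSDP problem}\label{sec:algo}

We solve the subproblem in~\eqref{eq:new} by Nesterov's FGM~\cite{Nes83}, in its similar-triangles form~\cite{GasN18}. The algorithm has three steps.
\begin{enumerate}
\item Compute a compact SVD of $X$, and form $W$, $\mu$ and $G$.
\item Set $H_0=R_0=0$, $\alpha_0=0$ and $\beta_0=1$. For $k=0,1,\dots$, let $a_k$ be the positive root of $a_k^2=\beta_k(\alpha_k+a_k)$, and set
\[
\alpha_{k+1}=\alpha_k+a_k,\qquad \beta_{k+1}=1+\mu\alpha_{k+1},\qquad \tau_k=a_k/\alpha_{k+1}.
\]
Then update
\begin{align*}
M_k&=(1-\tau_k)H_k+\tau_kR_k,\\
R_{k+1}&=\beta_{k+1}^{-1}\,P_\succeq\big(\beta_kR_k+a_k\mu M_k-a_kW\circ(M_k-G)\big),\\
H_{k+1}&=(1-\tau_k)H_k+\tau_kR_{k+1}.
\end{align*}
\item After $k$ iterations, return any $A_k\in\cA(H_k)$, for example~\eqref{eq:Asp} with $E=U_1$ and $Y=Y(H_k)$.
\end{enumerate}
Every $H_k$ is PSD. By Theorem~\ref{thm:main}(i), the output is therefore exactly feasible whenever the iteration is stopped.

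\begin{theorem}\label{thm:rate}
Let $A_{opt}$ be a solution of~\eqref{P}, and let $\delta_k:=\|A_kX-B\|_F^2-\|A_{opt}X-B\|_F^2$. For all $k\ge1$,
\begin{equation}\label{eq:rate}
\|(A_k-A_{opt})X\|_F^2\le\delta_k\le
\|B\|_F^2\,\min\left\{\frac{11}{(k+1)^{4/3}},\ \frac{4\rho}{(k+1)^2},\ \frac{\rho}{(1+\kappa^{-1/2})^{k-1}}\right\}.
\end{equation}
\end{theorem}

\begin{proof}
The first inequality holds because $A_{opt}X$ is the point nearest to $B$ in the convex set $\{AX:A\in\cN_n\}$. Let $f(H):=\|H-G\|_W^2$. By Theorem~\ref{thm:main}(i), $\delta_k=f(H_k)-f(\hat H)$.

We need the usual estimate for the FGM with an arbitrary comparison point:
\begin{equation}\label{eq:compare}
f(H_k)\le f(H)+\|H\|_F^2/\alpha_k\qquad\text{for all }H\succeq0\text{ and }k\ge1 .
\end{equation}
We recall its proof. For $k\ge0$, the convex function
\[
\ell_k(H):=f(M_k)+2\langle W\circ(M_k-G),H-M_k\rangle+\mu\|H-M_k\|_F^2
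\]
satisfies $\ell_k(H)\le f(H)\le\ell_k(H)+\|H-M_k\|_F^2$. The function $\psi_k(R):=a_k\ell_k(R)+\beta_k\|R-R_k\|_F^2$ is $\beta_{k+1}\|R\|_F^2$ plus an affine function, and $R_{k+1}$ is its minimizer on the PSD cone. Hence $\psi_k(R_{k+1})\le\psi_k(H)-\beta_{k+1}\|H-R_{k+1}\|_F^2$ for $H\succeq0$. Using $H_{k+1}-M_k=\tau_k(R_{k+1}-R_k)$ and $\alpha_{k+1}\tau_k^2=\beta_k$, we get
\begin{align*}
\alpha_{k+1}f(H_{k+1})
&\le\alpha_k\ell_k(H_k)+a_k\ell_k(R_{k+1})+\beta_k\|R_{k+1}-R_k\|_F^2\\
&\le\alpha_kf(H_k)+a_kf(H)+\beta_k\|H-R_k\|_F^2-\beta_{k+1}\|H-R_{k+1}\|_F^2 .
\end{align*}
Summing these inequalities proves~\eqref{eq:compare}.

Next, $\alpha_1=1$ and $a_k^2=(1+\mu\alpha_k)\alpha_{k+1}$. Thus $a_k\ge\sqrt{\alpha_{k+1}}$, which gives $\sqrt{\alpha_{k+1}}-\sqrt{\alpha_k}\ge1/2$, and also $a_k\ge\sqrt\mu\,\alpha_k$. Since $\mu\ge1/\kappa$,
\begin{equation}\label{eq:alpha}
\alpha_k\ge\max\big\{(k+1)^2/4,\ (1+\kappa^{-1/2})^{k-1}\big\}.
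\end{equation}
Taking $H=\hat H$ in~\eqref{eq:compare} and using~\eqref{eq:apriori} gives the last two bounds in~\eqref{eq:rate}.

For the remaining bound, we compare with a damped version of $\hat H$. Let $0<\theta\le1/2$ and $H=W_\theta\circ\hat H$. Put $x=\|\hat H\|_W$ and $y=\|\hat H-G\|_W$, so that $x^2+y^2\le\|B\|_F^2$ by~\eqref{eq:apriori}. Lemma~\ref{lem:key}(c) shows that $H\succeq0$, that $\|H\|_F^2\le\|B\|_F^2/\theta$, and that
\[
f(H)-f(\hat H)\le(y+6\theta^2x)^2-y^2\le\theta^2(12xy+9x^2)\le12\theta^2\|B\|_F^2 ,
\]
where the last step uses $12xy\le3x^2+12y^2$. By~\eqref{eq:compare} and~\eqref{eq:alpha},
\[
\delta_k\le\Big(12\theta^2+\frac4{\theta(k+1)^2}\Big)\|B\|_F^2 .
\]
For $\theta=\frac12(k+1)^{-2/3}$, the factor in parentheses equals $11(k+1)^{-4/3}$.
\end{proof}

The parameter $\theta$ occurs only in the proof, so a single run of the algorithm satisfies all three bounds.

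\paragraph{Computational cost}
Step~1 takes $\mathcal O(mn\min(m,n))$ operations, and step~3 takes $\mathcal O(n^2r)$. Each iteration of step~2 needs one $r\times r$ Hermitian eigendecomposition and $\mathcal O(r^2)$ further operations, so it has the same $\mathcal O(r^3)$ cost as in~\cite{BagGS22,GilS25}. For $0<\epsilon<1$, the accuracy $\delta_k\le\epsilon\|B\|_F^2$ is reached after
\[
\mathcal O\Big(\min\big\{\epsilon^{-3/4},\ \sqrt{\rho/\epsilon},\ \sqrt\kappa\,\ln(2\rho/\epsilon)\big\}\Big)
\]
iterations. As an illustration, take $\kappa=10^6$, the value used in the ill-conditioned tests of~\cite{BagGS22}. Then $1100$ iterations guarantee $\epsilon=10^{-4}$ in any dimension, while the factor $(1-1/\kappa)^{1100}$ is still above $0.998$.

\section{On the solution of minimal Frobenius norm}\label{sec:frob}

Formula~\eqref{eq:Asp} minimizes the Frobenius norm up to a factor $\sqrt2$. We now compute the exact minimizer. Fix $H\succeq0$, for instance $\hat H$ or an iterate $H_k$, and let $A_{\rm F}$ be the element of least Frobenius norm in the closed convex set $\cA(H)$. We assume $r<n$, since otherwise $\cA(H)$ is a single point. Put $Y=Y(H)$, $T=U_1^*Y$ and $S=(T_H)^{1/2}$.

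We first recall the reduction of~\cite[Theorem~3.4]{GilS25}, in variables that avoid inverting $T_H$. By the Schur complement criterion~\cite{Alb69}, a Hermitian matrix
$\left[\begin{smallmatrix}S^2&M^*\\M&K\end{smallmatrix}\right]$
is PSD if and only if $M=LS$ and $K\succeq LL^*$ for some $L\in\F^{n-r,r}$. In that case $\|K\|_F\ge\|LL^*\|_F$. Applying this to $U^*A_HU$ for $A\in\cA(H)$ shows that $A_{\rm F}$ is one of the matrices
\[
A(L):=U\begin{bmatrix}T&(2LS-Z)^*\\Z&LL^*\end{bmatrix}U^*\in\cA(H).
\]
Their norms are given by
\[
\|A(L)\|_F^2=\|Y\|_F^2+\varphi(L),\qquad
\varphi(L):=\|2LS-Z\|_F^2+\|LL^*\|_F^2 .
\]

To minimize $\varphi$, we use a model made of a quadratic and a quartic term, an idea taken from~\cite{AdiKPS19,Nes22}. We choose the quadratic term so that it can be diagonalized in $\mathcal O(r^3)$ operations:
\[
q_L(\Delta):=4\|\Delta S\|_F^2+\|L^*\Delta\|_F^2+\|\Delta L^*\|_F^2 .
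\]
Starting from $L_0=0$, let
\begin{equation}\label{eq:step}
L_{k+1}=L_k+\argmin_{\Delta}\big\{\langle\nabla\varphi(L_k),\Delta\rangle+4q_{L_k}(\Delta)+3\|\Delta\|_F^4\big\}.
\end{equation}

\begin{theorem}\label{thm:frob}
For all $k\ge0$,
\[
\|A(L_k)-A_{\rm F}\|_F^2\le\|A(L_k)\|_F^2-\|A_{\rm F}\|_F^2
\le\Big(1-\frac1{5r^{1/3}}\Big)^k\|A_{\rm F}\|_F^2 .
\]
\end{theorem}

\begin{proof}
The first inequality holds because $A_{\rm F}$ is the projection of $0$ onto $\cA(H)$. Fix $L=L_k$, and let $d(\Delta):=\varphi(L+\Delta)-\varphi(L)-\langle\nabla\varphi(L),\Delta\rangle$. The quartic term of $\varphi$ can be written as $\|LL^*\|_F^2$ or as $\|L^*L\|_F^2$. Expanding both forms gives $d(\Delta)=4\|\Delta S\|_F^2+d_0$, where
\[
d_0=2x^2+\|L\Delta^*+\Delta L^*+\Delta\Delta^*\|_F^2
=2y^2+\|L^*\Delta+\Delta^*L+\Delta^*\Delta\|_F^2,
\]
with $x=\|L^*\Delta\|_F$ and $y=\|\Delta L^*\|_F$. Let $z=\|\Delta\Delta^*\|_F=\|\Delta^*\Delta\|_F$, so that $z\le\|\Delta\|_F^2\le\sqrt r\,z$.

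The two expressions for $d_0$ show that $d_0\ge x^2+y^2$ and $z\le\sqrt{d_0}+2y\le(1+\sqrt2)\sqrt{d_0}$. They also give $d_0\le2x^2+(2y+z)^2\le2x^2+6y^2+3z^2$, and the same bound with $x$ and $y$ exchanged. Averaging these two bounds yields $d_0\le4x^2+4y^2+3z^2$. Altogether,
\begin{equation}\label{eq:sandwich}
q_L(\Delta)\le d(\Delta)\le4q_L(\Delta)+3\|\Delta\|_F^4,
\qquad \|\Delta\|_F^4\le6r\,d(\Delta).
\end{equation}

Let $L+\hat\Delta$ minimize $\varphi$, and let $\eta_k:=\varphi(L_k)-\min\varphi=\|A(L_k)\|_F^2-\|A_{\rm F}\|_F^2$. Then $\langle\nabla\varphi(L),\hat\Delta\rangle=-\eta_k-d(\hat\Delta)$. By~\eqref{eq:sandwich}, $\eta_{k+1}-\eta_k$ is at most the minimal value in~\eqref{eq:step}. Evaluating the model at $s\hat\Delta$, for $s>0$, we obtain
\[
\eta_{k+1}-\eta_k\le-s\eta_k-s\,(1-4s-18rs^3)\,d(\hat\Delta).
\]
For $s=1/(5r^{1/3})$, we have $4s+18rs^3\le\frac45+\frac{18}{125}<1$, and hence $\eta_{k+1}\le(1-s)\eta_k$. Finally, $\eta_0\le\varphi(0)=\|Z\|_F^2\le\|A_{\rm F}\|_F^2$.
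\end{proof}

\paragraph{Computational cost}
With $L=L_k$, the minimizer in~\eqref{eq:step} is the solution of
\[
8LL^*\Delta+8\Delta(L^*L+4S^2)+12\lambda\Delta=-\nabla\varphi(L),
\qquad\lambda=\|\Delta\|_F^2,
\]
where $\nabla\varphi(L)=4(2LS-Z)S+4LL^*L$. Let $b_j$ and $c_l$ be the eigenvalues of $LL^*$ and $L^*L+4S^2$, and let $v_{jl}$ be the entries of $-\nabla\varphi(L)$ in the corresponding orthonormal eigenbases. If the gradient is nonzero, $\Delta$ has entries $v_{jl}/(8b_j+8c_l+12\lambda)$ in these bases, where $\lambda$ is the unique positive root of
\[
\lambda=\sum_{j,l}\frac{|v_{jl}|^2}{(8b_j+8c_l+12\lambda)^2}.
\]
The columns of all iterates lie in the range of $Z$, so after one QR factorization of $Z$ we may work with at most $r$ rows. An iteration then consists of $\mathcal O(r^3)$ operations and the solution of one monotone scalar equation.

\section{Conclusion}

We have reduced the real and complex NSPSDP problems to a weighted nearest PSD matrix problem whose condition number, $(\kappa+\kappa^{-1})/2$, is the least that a linear change of variables can achieve. At an unchanged cost per iteration, this replaces $\kappa$ by $\sqrt\kappa$ in the linear rate of the FGM, and gives a bound on the objective gap that holds uniformly in $X$. Solutions of least spectral norm and of least rank follow in closed form, and the solution of least Frobenius norm is obtained at a rate that depends only on $r$.

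These results concern exact arithmetic, and we have not carried out numerical experiments. Theorem~\ref{thm:opt} is a statement about preconditioners and does not give a lower bound for all algorithms. In particular, we do not know whether another method with $\mathcal O(r^3)$ operations per iteration can raise the uniform exponent $4/3$ in~\eqref{eq:rate} to $2$.

\end{document}
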